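\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,lmodern}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\T}{^\top}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\im}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cW}{\mathcal{W}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Stochastic Gradient Descent on Finite Data\\ Has a Stationary Density (for Almost All Labels)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a finite data set, constant stepsize stochastic gradient descent (SGD) is a Markov chain with finitely many moves. Its stationary distribution has been described both as a fractal and as a Gaussian. This work shows that, for least squares with a well spread design and almost every label vector, the distribution has a density at any given stable stepsize away from the projection steps $1/\|x_i\|^2$. The result holds in every dimension and does not involve the condition number. For almost every data set with $n\ge 2d+2$ examples, a density exists at \emph{all} small stepsizes, and the Gaussian limit holds in total variation. Smooth densities are also obtained for generic strongly convex finite sums. The main tool is a drift inequality for a negative power of a determinant.
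\end{abstract}

\section{Introduction}

SGD with a fixed stepsize is a Markov chain, and much of its behavior is governed by its stationary distribution. Jain et al.~\cite{Jain17} derive the minimax optimality of averaged SGD from the covariance of this distribution. When the examples are drawn from a finite training set, a more basic question has remained: does the distribution have a density?

Two pictures are in use. In the first, the distribution is treated as a Gaussian and compared with a posterior in relative entropy~\cite{Mandt17}. In the second, it is a fractal, whose Hausdorff dimension replaces the number of parameters in generalization bounds~\cite{Camuto21}. Moment bounds and weak limits cannot decide between them, since a measure carried by a null set can be weakly close to a Gaussian.

This work shows that generic problems with enough examples have a stationary density. No noise is added to the algorithm, and the labels stay fixed throughout the run.

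{\bf SGD on a finite data set.}
Let $X\in\R^{n\times d}$ have rank $d$ and rows $x_1,\dots,x_n$. Let $y\in\R^n$ be the labels and $w^*$ the least squares solution. With independent uniform indices $i_1,i_2,\ldots$, the iterates are:
\[
w_t=w_{t-1}+\gamma\,(y_{i_t}-w_{t-1}\cdot x_{i_t})\,x_{i_t}\,.
\]
Put $R:=\max_i\|x_i\|$. For $0<\gamma<2/R^2$ there is a unique stationary distribution $\nu_\gamma$ (see Section~\ref{sec:decomp}).

{\bf Notation.}
Write:
\[
H:=\frac1n\sum_i x_ix_i\T\,,\qquad \mu:=\sigma_{\min}(H)\,,\qquad
\Sigma:=\frac1n\sum_i(y_i-w^*\cdot x_i)^2x_ix_i\T\,.
\]
The operator and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$. ``Almost every'' refers to Lebesgue measure. For $s\ge0$, a measure with Fourier transform $\widehat p$ has a density $p$ in the Sobolev space $\cW^s$ exactly when
\[
\|p\|_{\cW^s}^2:=\int(1+\|\xi\|)^{2s}\,|\widehat p(\xi)|^2\,d\xi<\infty\,.
\]
Here $\cW^0=L^2$, and $\cW^s$ embeds in $C^k$ if $s>k+d/2$.

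{\bf What is known.}
The chain converges in Wasserstein distance~\cite{DDB20}, and its rescaled stationary distribution is approximately Gaussian for small $\gamma$~\cite{Pflug86,CMM22,Seo26}. Results in total variation use fresh noise with a continuous component at each step~\cite{Yu21,MG23,LW26}, which a finite data set does not supply.

The difficulty appears already for $d=1$, $x_1=x_2=1$ and $y=(1,-1)$. Then $\nu_\gamma$ is a Bernoulli convolution with ratio $1-\gamma$. It is singular if the ratio is the inverse of the golden mean~\cite{Erdos39}, and it has a density for almost every ratio above $1/2$~\cite{Solomyak95,Shmerkin14}. Whether every ratio near $1$ gives a density is a long-standing question. For other self-similar measures, densities are known for almost every choice of ratios on the line~\cite{SSS18}, and under spectral gap or separation conditions in higher dimensions~\cite{LV16,KK24}.

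For $d\ge2$, the measure $\nu_\gamma$ is self-affine. The theory for generic translations~\cite{Falconer88,JPS07,FF23} asks that the linear parts have norm less than $1/2$. The linear parts $\Id-\gamma x_ix_i\T$ of SGD have norm exactly $1$, and each translation $\gamma y_ix_i$ is confined to a line.

{\bf Assumptions.}
Let $\eps$ be the least number such that
\[
\sum_{i\in S}x_ix_i\T\preceq\eps\sum_{i=1}^nx_ix_i\T\qquad\text{whenever } |S|\le d\,.
\]
It is unchanged by invertible linear maps of the features, and $\eps\le dR^2/(n\mu)$. For i.i.d.\ rows that are sub-Gaussian after whitening, $\eps=O(\frac dn\log\frac{en}d)$ with probability at least $1-4e^{-d}$, by \cite[Theorem 4.6.1]{Vershynin18} and a union bound over $S$. For $\theta\ge1$, consider the condition:
\begin{equation}
\eps<10^{-4}\,(\delta/8)^\theta\,,\qquad\text{where }\ \delta:=\min_i\big|1-\gamma\|x_i\|^2\big|\,.\tag{$\mathrm C_\theta$}
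\end{equation}
Note that $\delta\le1$ throughout the stable range $0<\gamma<2/R^2$.

\section{Regularity of the Stationary Distribution}

\begin{theorem}\label{thm:main}
Fix $X$, and consider stepsizes $0<\gamma<2/R^2$.
\begin{enumerate}
\item[(a)] Suppose $\gamma$ satisfies $(\mathrm C_1)$. For almost every $y$, the measure $\nu_\gamma$ has a density in $L^2$, and the law of $w_t$ converges to $\nu_\gamma$ in total variation whenever $w_0$ has a density.
\item[(b)] Let $s\ge0$. For almost every $y$, the measure $\nu_\gamma$ has a density in $\cW^s$ simultaneously for all $\gamma$ satisfying $(\mathrm C_{2s+2})$.
\item[(c)] If $\prod_i\big|1-\gamma\|x_i\|^2\big|^{1/n}<1/n$, then $\nu_\gamma$ is singular for every $y$.
\end{enumerate}
\end{theorem}

Take a sub-Gaussian design with $n$ a large constant multiple of $d$, and labels with any joint density given $X$. With high probability over $X$, part (b) gives a density at every $\gamma\le1/(2R^2)$. The Hausdorff dimension of $\nu_\gamma$ is then $d$, so it offers no saving over counting parameters. The number of derivatives grows at least like $\log(n/d)$. The assumption on $w_0$ in (a) cannot be dropped, because a fixed start gives finitely supported iterates.

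Part (c) is the standard volume bound, included to show how little is left out. For rows of unit length and $0<\gamma<2$:
\[
|1-\gamma|<\frac1n\ \Longrightarrow\ \text{singular},\qquad\qquad
|1-\gamma|>8\cdot10^4\,\eps\ \Longrightarrow\ \text{a density for almost every }y\,.
\]
So, with $d$ fixed and $\mu$ bounded below, generic singularity occupies a window of width $\Theta(1/n)$ around the Kaczmarz stepsize $\gamma=1$. The exact edge of this window is not determined here.

Some labels must be excluded. Labels that can be fit exactly give a point mass. The golden mean example also persists for every even $n$, by repeating its two data points.

The next result shows that the density is close to a Gaussian density.

\begin{theorem}\label{thm:tv}
Suppose $\gamma\le1/(2R^2)$ and $y\sim N(Xw^\circ,\sigma^2\Id_n)$, for some $w^\circ$ and $\sigma>0$. For an absolute constant $C$,
\[
\E_y\,\mathrm{TV}\Big(\nu_\gamma\,,\ N\big(w^*,\tfrac{\gamma\sigma^2}2\Id\big)\Big)\le C\sqrt d\,\big(\eps+\gamma R^2\big)^{1/6}\,.
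\]
\end{theorem}

The expectation is outside the distance, so the bound concerns a single typical data set. For small stepsizes, the condition on $\eps$ can be removed.

\begin{theorem}\label{thm:small}
Suppose any $d$ rows of $X$ are linearly independent, and $0\le s<(n-2d-1)/2$. There is $\gamma_0=\gamma_0(X,s)>0$ such that the following holds for almost every $y$. For every $\gamma\le\gamma_0$, the law of $(w-w^*)/\sqrt\gamma$ under $\nu_\gamma$ has a density $p_\gamma\in\cW^s$. As $\gamma\to0$, it converges in $\cW^s$ and in $L^1$ to the density of $N(0,C_*)$, where
\[
HC_*+C_*H=\Sigma\,.
\]
\end{theorem}

Thus $n\ge2d+2$ gives a density and a limit in total variation, while $n\ge3d+2k+2$ gives uniform convergence of $k$ derivatives. For $d=1$, this answers the ``every ratio near $1$'' question for almost every set of four or more digits. It says nothing about two digits.

Finally, the existence of a density is not tied to the square loss.

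\begin{theorem}\label{thm:convex}
Let $\ell_1,\dots,\ell_n\in C^\infty(\R^d)$ satisfy $0\prec L_0\Id\preceq\nabla^2\ell_i\preceq L_1\Id$. Fix an integer $k\ge0$, put $\kappa:=L_1/L_0$ and $r:=16(\kappa d+k)$, and suppose $n\ge32r$. For almost every $b=(b_1,\dots,b_n)\in\R^{d\times n}$, SGD on the losses $\ell_i(w)-b_i\cdot w$ has a $C^k$ stationary density at every stepsize $0<\gamma\le1/(72r^2L_1)$.
\end{theorem}

No attempt is made to optimize the numerical constants or the exponent $1/6$.

\section{Analysis}

The stationary iterate is first written as a random matrix applied to $y$. As in the classical projection theorems~\cite{Kaufman68,Falconer88,PS00}, averaging over $y$ reduces the problem to showing that the difference of two independent copies of this matrix is rarely close to singular. The usual restriction to norms below $1/2$ gives such a statement for every pair of sample paths. Here it is obtained on average, from a supermartingale (Lemma~\ref{lem:drift}). Negative powers of volumes serve as Lyapunov functions in homogeneous dynamics~\cite{EM04}, and related test function arguments bound the dimension of Bernoulli convolutions~\cite{KPV22}.

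Throughout, $\E$ averages over the indices, and $\E_y$ averages over $y\sim N(0,\Id_n)$. This Gaussian has the same null sets as Lebesgue measure. Constants $C$ may change from line to line.

\subsection{The Design-Label Decomposition}\label{sec:decomp}

Let $q_i$ be the orthogonal projection of the basis vector $e_i\in\R^n$ onto $\ker X\T$. Then:
\begin{equation}\label{eq:q}
y_i-w^*\cdot x_i=q_i\cdot y\,,\qquad \sum_ix_iq_i\T=0\,,\qquad 1-\eps\le\|q_i\|^2\le1\,.
\end{equation}
The last bound holds because $1-\|q_i\|^2=x_i\T(X\T X)^{-1}x_i$. Define:
\[
B_i:=\Id-\gamma x_ix_i\T\,,\qquad A_t:=B_{i_1}\cdots B_{i_t}\,,\qquad
U_t:=\sqrt\gamma\sum_{j=1}^tA_{j-1}x_{i_j}q_{i_j}\T\,.
\]
These matrices do not involve $y$, and $U_tX=0$. The rescaled iterate $z_t:=(w_t-w^*)/\sqrt\gamma$ obeys
\begin{equation}\label{eq:z}
z_t=B_{i_t}z_{t-1}+\sqrt\gamma\,(q_{i_t}\cdot y)\,x_{i_t}\,.
\end{equation}
Reversing the order of the indices, as in~\cite{DF99}, shows that $z_t$ has the law of $A_tz_0+U_ty$. A dot denotes the derivative in $\gamma$.

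\begin{lemma}\label{lem:moments}
Fix $\bar\gamma<2/R^2$ and $k\ge2$. The matrices $U_t$ and $\dot U_t$ have limits $U$ and $\dot U$, almost surely and in $L^k$. There are $C,a>0$, depending only on $X,\bar\gamma,k$, such that for all $\gamma\le\bar\gamma$ and $t\ge0$,
\[
\|A_t\|_{L^k}+\|U-U_t\|_{L^k}+\gamma\|\dot U-\dot U_t\|_{L^k}\le Ce^{-a\gamma t}\,.
\]
Also, $\E\|U\|_F^2\le d/(2-\gamma R^2)$.
\end{lemma}

\begin{proof}
Observe:
\begin{equation}\label{eq:energy}
\|A_t\|_F^2=\|A_{t-1}\|_F^2-\gamma\,(2-\gamma\|x_{i_t}\|^2)\,\|A_{t-1}x_{i_t}\|^2\,.
\end{equation}
Hence $\E\|A_t\|_F^2\le d\exp(-\gamma(2-\bar\gamma R^2)\mu t)$. Since $\|A_t\|\le1$, this bounds $\|A_t\|_{L^k}$.

The matrix $\gamma\dot A_t$ is a sum of $t$ terms. The $j$th has norm at most $\gamma R^2\|A_{j-1}\|\,\|B_{i_{j+1}}\cdots B_{i_t}\|$, with independent factors. So $\gamma\|\dot A_t\|_{L^k}\le Ce^{-a\gamma t}$, after decreasing $a$.

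By Equation~\ref{eq:q}, both $U_t$ and $\gamma\dot U_t$ are martingales. Their increments $\Delta_j$ satisfy $\|\Delta_j\|_{L^k}\le C\sqrt\gamma\,e^{-a\gamma j}$. Burkholder's inequality, $\|\sum\Delta_j\|_{L^k}^2\le C\sum\|\Delta_j\|_{L^k}^2$, gives the limits and the rates. Finally, $\E\|U\|_F^2\le\gamma\sum_t\E\|A_{t-1}x_{i_t}\|^2$, and this sum is bounded by telescoping Equation~\ref{eq:energy}.
\end{proof}

It follows that $z_t$ converges in law to $Uy$ from any start. So $\nu_\gamma$ is unique, and it is the law of $w^*+\sqrt\gamma\,Uy$. Let primes denote a copy built from an independent index sequence, and define:
\[
\chi_\gamma(\xi):=\E\,e^{\im\xi\T Uy}\,,\qquad D_t:=U_t-U_t'\,,\qquad D:=U-U'\,,\qquad Z:=1+\gamma^2\|\dot U\|\|\dot U'\|\,.
\]
Each moment of $\|D_t\|$, $\|D\|$ and $Z$ is bounded uniformly in $t$ and $\gamma\le\bar\gamma$.

\begin{lemma}\label{lem:labels}
(Averaging over labels) For every $\xi$, we have $\E_y|\chi_\gamma(\xi)|^2=\E\,e^{-\|D\T\xi\|^2/2}$. Moreover, if $J=[\gamma_1,\gamma_2]\subset(0,2/R^2)$ and $\gamma_1<\gamma_2\le2\gamma_1$, then for an absolute constant $C$,
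\[
\E_y\sup_{\gamma\in J}|\chi_\gamma(\xi)|^2\le\frac{C(1+\|\xi\|)}{|J|}\int_J\E\Big[Z\,e^{-\|D\T\xi\|^2/4}\Big]d\gamma\,.
\]
\end{lemma}

\begin{proof}
The identity follows from $|\chi_\gamma(\xi)|^2=\E\,e^{\im\xi\T Dy}$. The convergence in Lemma~\ref{lem:moments} is uniform on $J$, so $\chi_\gamma(\xi)$ is continuously differentiable in $\gamma$, with $\dot\chi_\gamma(\xi)=\E[\im(\xi\T\dot Uy)e^{\im\xi\T Uy}]$. Using
\[
\E_y\big[(u\cdot y)(u'\cdot y)e^{\im v\cdot y}\big]=\big(u\cdot u'-(u\cdot v)(u'\cdot v)\big)e^{-\|v\|^2/2}
\]
leads to $\gamma^2\,\E_y|\dot\chi_\gamma(\xi)|^2\le C\|\xi\|^2\,\E[Ze^{-\|D\T\xi\|^2/4}]$. For a $C^1$ function $F$ and any $\Lambda>0$,
\[
\sup_J|F|^2\le\frac1{|J|}\int_J|F|^2+2\int_J|F||\dot F|
\le\frac1{|J|}\int_J\Big((1+\Lambda)|F|^2+\frac{|J|^2}\Lambda|\dot F|^2\Big)\,.
\]
Take $\Lambda=1+\|\xi\|$, and note that $|J|\le\gamma$ on $J$.
\end{proof}

\subsection{Stationary Distribution Analysis}

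In this subsection, assume $\theta\ge1$ and $(\mathrm C_\theta)$. Define:
\[
c:=\tfrac12-35\,(4/\delta)^\theta\eps\ \in\ [\tfrac14,\tfrac12]\,.
\]
A single step can make $D_tD_t\T$ singular. The remedy is to add $cA_tA_t\T$, which stands in for the variance that the remaining steps will contribute.

\begin{lemma}\label{lem:drift}
(Drift inequality) Let $A\in\R^{d\times d}$, let $G\succeq0$, and let $M\in\R^{d\times n}$ satisfy $MX=0$. Suppose
\[
\Gamma:=G+MM\T+cAA\T\succ0\,.
\]
Let $\Gamma^{(i)}$ be the same expression with $(M,A)$ replaced by $(M+\sqrt\gamma Ax_iq_i\T,\ AB_i)$. Then $\Gamma^{(i)}\succ0$ and
\[
\frac1n\sum_{i=1}^n\big(\det\Gamma^{(i)}\big)^{-\theta/2}\le(\det\Gamma)^{-\theta/2}\,.
\]
\end{lemma}

\begin{proof}
Conjugating by $\Gamma^{-1/2}$, assume $\Gamma=\Id$. Put:
\[
g_i:=\gamma\|x_i\|^2\,,\qquad p_i:=\sqrt\gamma Ax_i\,,\qquad v_i:=Mq_i=Me_i\,,\qquad K:=17(4/\delta)^\theta\,,\qquad\beta:=4K\eps\,.
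\]
Since $cAA\T\preceq\Id$ and $MM\T\preceq\Id$,
\begin{equation}\label{eq:sizes}
\|p_i\|^2\le g_i/c\le8\,,\qquad\|v_i\|\le1\,,\qquad\sum_i\|v_i\|^2\le d\,.
\end{equation}
Condition $(\mathrm C_\theta)$ gives $\beta\le2^{-\theta-7}$. Expanding the update,
\[
\Gamma^{(i)}=\Id+p_iv_i\T+v_ip_i\T+\beta_i\,p_ip_i\T\,,\qquad
\beta_i:=\|q_i\|^2-c(2-g_i)\ge1-\eps-2c\ge\beta\,.
\]
This is a perturbation of rank at most two, and so:
\begin{equation}\label{eq:det}
\det\Gamma^{(i)}=(1+p_i\cdot v_i)^2+\|p_i\|^2(\beta_i-\|v_i\|^2)\ge1+u_i\,,\qquad
u_i:=2p_i\cdot v_i+\|p_i\|^2(\beta-\|v_i\|^2)\,.
\end{equation}

A second lower bound is needed:
\begin{equation}\label{eq:floor}
\det\Gamma^{(i)}\ge(\delta/4)^2\,.
\end{equation}
This is clear if $x_i=0$. Otherwise, the matrix $Q:=[G^{1/2},M,\sqrt cA]$ has orthonormal rows, and the update replaces it by $QT$. The square matrix $T$ is the identity on the orthogonal complement of the vectors $(0,q_i,0)$ and $(0,0,x_i)$. On their span, in the corresponding orthonormal basis, it equals
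\[
\begin{pmatrix}1&0\\ \|q_i\|\sqrt{g_i/c}&1-g_i\end{pmatrix}.
\]
The larger singular value of this block lies in $[1,4]$, so the smaller is at least $|1-g_i|/4\ge\delta/4$. Eigenvalue interlacing for $\Gamma^{(i)}=QTT\T Q\T$ proves Equation~\ref{eq:floor}.

The two lower bounds combine to give:
\begin{equation}\label{eq:onestep}
\big(\det\Gamma^{(i)}\big)^{-\theta/2}\le1-\theta\,p_i\cdot v_i+K\|p_i\|^2\big(\|v_i\|^2-\eps\big)\,.
\end{equation}
To see this, let $\rho:=\|p_i\|\|v_i\|$, and first suppose $\rho\le1/4$. For $u\ge-3/4$,
\[
(1+u)^{-\theta/2}\le1-\tfrac\theta2u+2^{\theta+1}u^2\,.
\]
Indeed, the second derivative of the left side is decreasing, so the Taylor remainder divided by $u^2$ is largest at $u=-3/4$. Now $u_i\ge-3/4$, and $u_i^2\le(\frac94\rho+\beta\|p_i\|^2)^2\le11\rho^2+16\beta^2\|p_i\|^2$. By Equation~\ref{eq:det},
\[
\big(\det\Gamma^{(i)}\big)^{-\theta/2}\le1-\theta\,p_i\cdot v_i+\big(\tfrac\theta2+22\cdot2^\theta\big)\rho^2-\big(\tfrac\theta2-2^{\theta+5}\beta\big)\beta\|p_i\|^2\,.
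\]
The first bracket is at most $K$ and the second is at least $1/4$, which gives Equation~\ref{eq:onestep}.

Next suppose $\rho>1/4$. Then $\theta|p_i\cdot v_i|\le4\theta\rho^2\le4^\theta\rho^2$, and $K\eps\|p_i\|^2\le2\beta\le1$. So the right side of Equation~\ref{eq:onestep} is at least $16(4/\delta)^\theta\rho^2\ge(4/\delta)^\theta$, and Equation~\ref{eq:floor} applies.

It remains to sum over $i$. The linear term vanishes, since $\sum_ip_i\cdot v_i=\sqrt\gamma\,\Tr(MXA\T)=0$. By Equation~\ref{eq:sizes} and the definition of $\eps$,
\[
\sum_i\|p_i\|^2\|v_i\|^2\le\max_{|S|\le d}\sum_{i\in S}\|p_i\|^2\le\eps\sum_i\|p_i\|^2\,,
\]
so the last term has a nonpositive sum.
\end{proof}

Define $\Gamma_t:=D_tD_t\T+cA_tA_t\T+cA_t'(A_t')\T$, with limit $\Gamma_\infty=DD\T$.

\begin{lemma}\label{lem:negative}
(Negative moments) For $0\le t\le\infty$,
\[
\E(\det\Gamma_t)^{-\theta/2}\le(2c)^{-\theta d/2}\qquad\text{and}\qquad\E\big(\det UU\T\big)^{-\theta/2}\le c^{-\theta d/2}\,.
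\]
Consequently, if $\gamma\le\bar\gamma<2/R^2$, $0\le a<\theta-1$ and $\tau>0$, then
\[
\E\int Z\,(1+\|\xi\|)^a\,e^{-\tau\xi\T\Gamma_t\xi}\,d\xi\le C(X,\bar\gamma,\theta,a,\tau)\,.
\]
\end{lemma}

\begin{proof}
Advance the two copies one at a time. For each move, apply Lemma~\ref{lem:drift} with $M$ equal to plus or minus the current difference, and $G$ equal to the term belonging to the other copy. Thus $(\det\Gamma_t)^{-\theta/2}$ is a supermartingale, started from $\Gamma_0=2c\Id$. Fatou's lemma covers $t=\infty$. The same argument for $U_tU_t\T+cA_tA_t\T$ gives the second bound.

For $\Gamma\succ0$, both $1$ and $1/\sigma_{\min}(\Gamma)$ are at most $(1+\|\Gamma\|)^d/\det\Gamma$. A change of variables therefore gives:
\[
\int(1+\|\xi\|)^ae^{-\tau\xi\T\Gamma\xi}\,d\xi\le C\,(1+\|\Gamma\|)^{ad/2}\,(\det\Gamma)^{-(1+a)/2}\,.
\]
Since $1+a<\theta$, the last claim follows from H\"older's inequality and Lemma~\ref{lem:moments}.
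\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

\begin{proof}
(a) The inequality in $(\mathrm C_1)$ is strict, so $(\mathrm C_\theta)$ holds for some $\theta>1$. Fix $0<s<(\theta-1)/2$. By Lemmas~\ref{lem:labels} and~\ref{lem:negative}, the squared $\cW^s$ norm of the law of $Uy$ has finite mean over $y$. So this law has a density $p\in\cW^s$ for almost every $y$.

Now let $z_0\sim N(m,\tau\Id)$, with $m$ and $\tau>0$ rational, and let $p_t$ be the density of $z_t$. From the representation $A_tz_0+U_ty$,
\[
\E_y|\widehat p_t(\xi)|^2\le\E\exp\big(-\tfrac12\min(1,\tau)\,\xi\T\Gamma_t\xi\big)\,.
\]
Lemma~\ref{lem:negative} shows that $\sum_{t\ge1}t^{-2}\|p_t\|_{\cW^s}^2$ has finite mean. Hence $\|p_t\|_{\cW^s}\le C(y)\,t$ for almost every $y$. Lemma~\ref{lem:moments} gives $|\widehat p_t(\xi)-\widehat p(\xi)|\le C(y)\|\xi\|e^{-a\gamma t}$. Splitting the Plancherel integral at $\|\xi\|=\Lambda$,
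\[
\|p_t-p\|_{L^2}\le C(y)\big(e^{-a\gamma t}\Lambda^{1+d/2}+t\Lambda^{-s}\big)\,,
\]
which tends to $0$ for $\Lambda=t^{2/s}$. Since $p_t$ and $p$ are probability densities, Scheff\'e's lemma gives convergence in $L^1$. There are countably many such initial Gaussians, their finite mixtures are $L^1$ dense among densities, and a Markov kernel does not increase total variation. This covers every initial density.

(b) The stepsizes satisfying $(\mathrm C_{2s+2})$ form an open set. It is a countable union of intervals $J$ as in Lemma~\ref{lem:labels}, and on each of them $(\mathrm C_\theta)$ holds for some $\theta>2s+2$. Lemmas~\ref{lem:labels} and~\ref{lem:negative}, with $a=2s+1$, give:
\[
\E_y\int(1+\|\xi\|)^{2s}\sup_{\gamma\in J}|\chi_\gamma(\xi)|^2\,d\xi<\infty\,.
\]

(c) Choose $\rho<1$ such that the geometric mean of the numbers $|\det B_i|=|1-\gamma\|x_i\|^2|$ is less than $\rho/n$. Consider the compositions of $t$ updates whose determinant has modulus at most $(\rho/n)^t$. Let $E_t$ be the union of their images of the ball of radius $t$. There are at most $n^t$ compositions, so $E_t$ has volume at most $Ct^d\rho^t\to0$. By stationarity and the law of large numbers, $\nu_\gamma(E_t)\to1$. Hence $\nu_\gamma$ has no absolutely continuous part.
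\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:tv}}

The argument is a weighted second moment computation, of the kind used for Gaussian projections in~\cite{Reeves17}. All constants in this subsection are absolute.

\begin{proof}
Since $UX=0$, it suffices to compare the law of $Uy$ with $N(0,\Id/2)$, for $y\sim N(0,\Id_n)$. Put $u:=(\eps+\gamma R^2)^{1/3}$. The claimed bound is $C\sqrt{du}$, so assume that $du$ is below a small constant. Then $(\mathrm C_2)$ holds, because $\delta\ge1/2$. Take $\theta=2$, so that $c=\frac12-O(u^3)$.

Let $\Gamma:=UU\T/c$. Lemma~\ref{lem:moments} gives $\E\,\Tr\,\Gamma\le d+Cdu^3$. Lemma~\ref{lem:negative} and Jensen's inequality give $\E\log\det\Gamma\ge0$. So the eigenvalues of $\Gamma$ satisfy
\[
\E\sum_j(\lambda_j-1-\log\lambda_j)\le Cdu^3\,.
\]
Each summand is nonnegative, and it is at least $u^2/4$ if $\lambda_j>1+u$. With $a:=(1+u)c$, the event $\mathcal G:=\{UU\T\preceq a\Id\}$ therefore has $\Pr(\mathcal G^c)\le Cdu$.

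Let $\phi$ be the density of $N(0,a\Id)$. Let $\tilde p$ be the density of the measure $\Pr(\{Uy\in\cdot\}\cap\mathcal G)$; it lies in $L^2$ for almost every $y$, by Theorem~\ref{thm:main}. With $S:=(U+U')/2$,
\begin{equation}\label{eq:weighted}
\E_y\int\frac{\tilde p^2}\phi\le\E\bigg[\frac{\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}}{\sqrt{\det(2\pi DD\T)}}\ \E_y\Big[\frac1{\phi(Sy)}\,\Big|\,Dy=0\Big]\bigg]\,.
\end{equation}
To justify this, let $f=\min(1/\phi,\Lambda)$, and let $k_\tau$ be the density of $N(0,\tau\Id)$. Then
\[
\E_y\iint k_\tau(z-z')\,f\big(\tfrac{z+z'}2\big)\,\tilde p(z)\tilde p(z')\,dz\,dz'
=\E\big[\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}\,\E_y[k_\tau(Dy)f(Sy)]\big]\,.
\]
Let $\tau\to0$, using Fatou's lemma on the left and the integrable bound $\Lambda\det(2\pi DD\T)^{-1/2}$ on the right. Then let $\Lambda\to\infty$.

Given $Dy=0$, the vector $Sy$ is a centered Gaussian with covariance at most $SS\T$. On $\mathcal G\cap\mathcal G'$, the parallelogram identity gives $SS\T\preceq a\Id-DD\T/4$. So the conditional expectation in Equation~\ref{eq:weighted} is at most $(2\pi a)^{d/2}\det(DD\T/(4a))^{-1/2}$. By Lemma~\ref{lem:negative},
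\[
\E_y\int\frac{\tilde p^2}\phi\le(2a)^d\,\E\big(\det DD\T\big)^{-1}\le(1+u)^d\,.
\]
The Cauchy--Schwarz inequality now leads to:
\[
\big(\E_y\|\tilde p-\phi\|_{L^1}\big)^2\le\E_y\int\frac{(\tilde p-\phi)^2}\phi\le(1+u)^d-1+2\Pr(\mathcal G^c)\le Cdu\,.
\]
Restoring $\mathcal G^c$ costs at most $Cdu$. Replacing the variance $a$ by $1/2$ costs at most $C\sqrt d\,u$, by Pinsker's inequality.
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:small}}

With few examples, the drift inequality is proved over a block of steps, using the Gaussian limit. Put $m:=n-d$.

\begin{lemma}\label{lem:block}
Suppose any $d$ rows of $X$ are linearly independent, and $0<r<m$. There are $\gamma_0,C>0$ such that for all $\gamma\le\gamma_0$, $\xi\in\R^d$ and $v\in\ker X\T$,
\[
\E\,e^{-\|v+U\T\xi\|^2/4}\le C(1+\|\xi\|)^{-r}\,.
\]
\end{lemma}

\begin{proof}
The pair $(v_t,\xi_t):=(v+U_t\T\xi,\ A_t\T\xi)$ is a Markov chain. Define:
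\[
\omega(v):=(1+\|v\|)^{-m-1}\,,\qquad W(v,\xi):=\|\xi\|^{-r}\,\omega(v/\|\xi\|)\,.
\]
The main claim is that, for a large fixed $T\ge1$, all small $\gamma$, and $N:=\lfloor T/\gamma\rfloor$,
\begin{equation}\label{eq:block}
\E\,W(v_N,\xi_N)\le W(v,\xi)\qquad\text{for all }v\text{ and }\xi\ne0\,.
\end{equation}
By homogeneity, take $\|\xi\|=1$.

The matrix $A_t-(\Id-\gamma H)^t$ is a sum of $t$ martingale differences of size $O(\gamma)$, so it tends to $0$ in $L^2$, uniformly over $t\le N$. By the martingale central limit theorem, $(A_N,U_N)$ converges in law to $(e^{-TH},G)$ as $\gamma\to0$. Here $G\T\xi$ is a centered Gaussian in $\ker X\T$, whose variance in the direction $z\in\ker X\T$ is
\[
\frac1n\sum_iz_i^2\int_0^T(x_i\T e^{-tH}\xi)^2\,dt\,.
\]
If this vanishes, then $z$ is supported on the rows orthogonal to $\xi$. There are at most $d-1$ such rows and they are independent, so $z=0$. By compactness, the covariance of $G\T\xi$ is bounded above and below, uniformly over unit $\xi$ and $T\ge1$. In particular, its density is at most $C\omega$.

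For $0<a\le1$,
\[
\int_{\ker X\T}\omega\big((v+z)/a\big)\,\omega(z)\,dz\le Ca^m\omega(v)\,.
\]
Indeed, $\omega(z)\le C\omega(v)$ if $\|v\|\le1$ or $\|z\|\ge\|v\|/2$. In the remaining case, $\omega((v+z)/a)\le Ca^{m+1}\omega(v)$. Taking $a=\|e^{-TH}\xi\|\le e^{-\mu T}$ gives:
\[
\E\,W(v+G\T\xi,\ e^{-TH}\xi)\le Ce^{-\mu T(m-r)}\,W(v,\xi)\le\tfrac12W(v,\xi)\,,
\]
once $T$ is large. Fix this $T$.

For $\gamma R^2\le1/2$, the singular values of $A_N$ lie in $[e^{-2TR^2},1]$. On such matrices $A$, consider the ratio $W(v+M\T\xi,A\T\xi)/W(v,\xi)$ as a function of $(A,M)$. It is at most $C(1+\|M\|)^{m+1}$, and its logarithm is Lipschitz, both uniformly in $v$ and $\xi$. With the moment bounds of Lemma~\ref{lem:moments}, convergence in law therefore gives convergence of its mean, uniformly in $v$ and $\xi$. This proves Equation~\ref{eq:block}.

The lemma is trivial for $\|\xi\|\le1$. Otherwise, let $\tau$ be the first multiple of $N$ with $\|\xi_\tau\|\le1$. It is almost surely finite, and $\|\xi_\tau\|\ge e^{-2TR^2}$. We have $v+U\T\xi=v_\tau+\widetilde U\T\xi_\tau$, where $\widetilde U$ is a copy of $U$ independent of the first $\tau$ steps. Hence
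\[
\E\,e^{-\|v+U\T\xi\|^2/4}\le C\,\E\big[\omega(v_\tau)(1+\|\widetilde U\|)^{m+1}\big]\le C\,\E\,W(v_\tau,\xi_\tau)\le C\,W(v,\xi)\le C\|\xi\|^{-r}\,,
\]
by optional stopping for nonnegative supermartingales.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Choose $s_1>s$ and $r_1$ with $2s_1+1+d<r_1<m$. Condition on $U'$ and apply Lemma~\ref{lem:block} with some $r\in(r_1,m)$. H\"older's inequality then gives $\E[Ze^{-\|D\T\xi\|^2/4}]\le C(1+\|\xi\|)^{-r_1}$ for all $\gamma\le\gamma_0$. By Lemma~\ref{lem:labels} on $J_j:=[2^{-j}\gamma_0,2^{1-j}\gamma_0]$,
\[
\E_y\sum_{j\ge1}j^{-2}\sup_{\gamma\in J_j}\|p_\gamma\|_{\cW^{s_1}}^2<\infty\,.
\]
So, for almost every $y$, all the densities exist, and
\begin{equation}\label{eq:log}
\|p_\gamma\|_{\cW^{s_1}}\le C(y)\log(2\gamma_0/\gamma)\,.
\end{equation}
The assumption on the rows implies that every $q_i$ is nonzero, so $\Sigma\succ0$ for almost every $y$. Fix a $y$ with both properties.

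Apply stationarity in Equation~\ref{eq:z} to $e^{\im\xi\cdot z}$, and expand to second order in the increment. Since the third moment of $Uy$ is bounded,
\[
(H\xi)\cdot\nabla\chi_\gamma(\xi)+\tfrac12(\xi\T\Sigma\xi)\,\chi_\gamma(\xi)=O\big(\sqrt\gamma\,(\|\xi\|^2+\|\xi\|^3)\big)\,.
\]
Put $\xi(t):=e^{-tH}\xi$, and integrate the derivative of $\chi_\gamma(\xi(t))\exp(-\frac12\int_0^t\xi(t')\T\Sigma\,\xi(t')\,dt')$ over $t\ge0$. As $C_*=\int_0^\infty e^{-tH}\Sigma e^{-tH}dt$, this yields:
\[
\big|\chi_\gamma(\xi)-e^{-\xi\T C_*\xi/2}\big|\le C\sqrt\gamma\,(1+\|\xi\|)^3\,.
\]
Use this bound for $\|\xi\|\le\Lambda$ and Equation~\ref{eq:log} for $\|\xi\|>\Lambda$, where $\Lambda\geq1$. The $\cW^s$ distance from $p_\gamma$ to the Gaussian density is then at most
\[
C\sqrt\gamma\,\Lambda^{s+3+d/2}+C\Lambda^{s-s_1}\log(2\gamma_0/\gamma)\,.
\]
This tends to $0$ when $\Lambda$ is a small power of $1/\gamma$. Convergence in $L^1$ follows from Scheff\'e's lemma.
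\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:convex}}

For general losses, the stationary iterate is no longer linear in the parameters. Its gradient in $b$ takes the place of $U\T\xi$. The drift inequality is first proved for an arbitrary adapted sequence.

\begin{lemma}\label{lem:adapted}
Let $n,r,\gamma$ be as in Theorem~\ref{thm:convex}. Let $\zeta_t\in\R^d$ be a function of $i_1,\dots,i_t$, with $\|\zeta_0\|=1$ and $1-\gamma L_1\le\|\zeta_t\|/\|\zeta_{t-1}\|\le1-\gamma L_0$. For every $V_0\in\R^{d\times n}$,
\[
\E\,\Big\|\gamma\sum_{t\ge1}\zeta_{t-1}e_{i_t}\T-V_0\Big\|_F^{-r}\le(8L_1/\gamma)^{r/2}\,.
\]
\end{lemma}

\begin{proof}
Define:
\[
M_t:=\Big(\gamma\sum_{j\le t}\zeta_{j-1}e_{i_j}\T-V_0\Big)\Big(\Id-\frac{\mathbf 1\mathbf 1\T}n\Big)\,,\qquad
Y_t:=\|M_t\|_F^2+\frac\gamma{8L_1}\|\zeta_t\|^2\,.
\]
Condition on the first $t$ indices, and put $a^2:=\gamma^2\|\zeta_t\|^2/Y_t\le8\gamma L_1\le1/(9r^2)$. Using $\|\zeta_{t+1}\|^2\ge(1-2\gamma L_1)\|\zeta_t\|^2$ and $n\ge4$,
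\[
Y_{t+1}\ge(1+u)\,Y_t\,,\qquad u:=2\gamma\,\zeta_t\T M_te_{i_{t+1}}/Y_t+a^2/2\,.
\]
Since $M_t\mathbf 1=0$, we have $\E u=a^2/2$ and $\E u^2\le4a^2/n+a^4/4$. Also, $|u|\le3a\le1/r$. On this range, $(1+u)^{-r/2}\le1-\frac r2u+r^2u^2$, because $r\ge4$. Therefore
\[
\E(1+u)^{-r/2}\le1-a^2\Big(\frac r4-\frac{4r^2}n-\frac{r^2a^2}4\Big)\le1\,.
\]
So $Y_t^{-r/2}$ is a supermartingale, with $Y_0\ge\gamma/(8L_1)$. The limit of $Y_t$ is at most the squared norm in the statement, and Fatou's lemma applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
By countable exhaustion, restrict $b$ to a ball and $\gamma$ to a compact interval $J$. Constants may depend on these sets and on the losses.

The update $f_i(w):=w-\gamma(\nabla\ell_i(w)-b_i)$ is a $(1-\gamma L_0)$-contraction. It is a bijection whose inverse is $(1-\gamma L_1)^{-1}$-Lipschitz. Define:
\[
w^{(t)}:=\lim_{j\to\infty}f_{i_{t+1}}\circ\cdots\circ f_{i_j}(0)\,.
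\]
Then $w^{(t-1)}=f_{i_t}(w^{(t)})$, all these points lie in a fixed ball, and $w^{(0)}$ has the stationary distribution. Each derivative of $w^{(t)}$ in $(b,\gamma)$ is bounded uniformly over index sequences. This follows by induction on the order: for finite compositions, the top derivative obeys a contracting recursion driven by lower derivatives.

\medskip\noindent
{\bf A small ball bound.}
Fix a unit vector $u$. By the chain rule,
\[
V:=\nabla_b\big(u\cdot w^{(0)}\big)=\gamma\sum_{t\ge1}u_{t-1}e_{i_t}\T\,,\qquad
u_0:=u\,,\quad u_t:=\big(\Id-\gamma\nabla^2\ell_{i_t}(w^{(t)})\big)u_{t-1}\,.
\]
The sequence $u_t$ is not adapted, since $w^{(t)}$ depends on later indices. This is repaired by guessing $w^{(0)}$.

For $0<\eta\le1$, take a net of mesh $\eta^{3\kappa}$ in the ball containing $w^{(0)}$. It has at most $C\eta^{-3\kappa d}$ points. For each net point $z_0$, define $z_t:=f_{i_t}^{-1}(z_{t-1})$. Define $\zeta_t$ and $V(z_0)$ like $u_t$ and $V$, with $z_t$ in place of $w^{(t)}$. Lemma~\ref{lem:adapted} applies to each of these sequences $\zeta_t$.

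Let $T:=\lceil\log(1/\eta)/(\gamma L_0)\rceil$, so that $(1-\gamma L_1)^{-T}\le C\eta^{-2\kappa}$. For the net point nearest to $w^{(0)}$, and for $t\le T$, it follows that
\[
\|z_t-w^{(t)}\|\le C\eta\qquad\text{and hence}\qquad\|\zeta_t-u_t\|\le C\eta\,t\,(1-\gamma L_0)^{t-1}\,.
\]
The terms beyond $T$ contribute at most $C\eta$ to either sum. So $\|V-V(z_0)\|_F\le C\eta$ for this net point. A union bound over the net and Markov's inequality give, uniformly in $V_0,u,b,\gamma$:
\begin{equation}\label{eq:smallball}
\Pr\big(\|V-V_0\|_F\le\eta\big)\le C\eta^{\,r-3\kappa d}\,.
\end{equation}

\medskip\noindent
{\bf Fourier decay.}
Let $F_{b,\gamma}$ be the characteristic function of $w^{(0)}$, and let $\varphi\ge0$ be a smooth function of $b$ supported in the ball and positive inside it. For $\xi=\lambda u$ with $\lambda\ge1$,
\[
\int|F_{b,\gamma}(\xi)|^2\varphi(b)\,db=\E\int e^{\im\lambda\psi(b)}\varphi(b)\,db\,,\qquad
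\psi(b):=u\cdot\big(w^{(0)}-(w^{(0)})'\big)\,.
\]
Put $\eta:=\lambda^{-1/3}$. Split $\varphi$ using a smooth cutoff of $\nabla\psi/\eta$, into a part supported where $\|\nabla\psi\|_F\le\eta$ and a part supported where $\|\nabla\psi\|_F\ge\eta/2$.

Since $\nabla\psi=V-V'$, Equation~\ref{eq:smallball} bounds the mean contribution of the first part by $C\eta^{r-3\kappa d}$. On the second part, the $j$th derivatives of the amplitude are $O(\eta^{-j})$, and those of $\nabla\psi/\|\nabla\psi\|_F^2$ are $O(\eta^{-1-j})$. Integrating by parts $j$ times bounds this part by $C_j(\lambda\eta^2)^{-j}=C_j\lambda^{-j/3}$, for any $j$. Thus:
\[
\int|F_{b,\gamma}(\xi)|^2\varphi(b)\,db\le C\lambda^{-\alpha}\,,\qquad\alpha:=\frac r3-\kappa d>3(d+k)+1\,.
\]

Finally, $|F|\le1$ and $|\partial_\gamma F|\le C\lambda$ imply $\sup_J|F|^3\le C\lambda\int_J|F|^2d\gamma$. By H\"older's inequality,
\[
\int\sup_{\gamma\in J}|F_{b,\gamma}(\xi)|\,\varphi(b)\,db\le C\|\xi\|^{-(\alpha-1)/3}\,.
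\]
The exponent exceeds $d+k$. So $\int(1+\|\xi\|)^k\sup_{\gamma\in J}|F_{b,\gamma}(\xi)|\,d\xi$ is finite for almost every $b$. Fourier inversion gives a $C^k$ density for every $\gamma\in J$.
\end{proof}

\end{document}
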